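# Query Size versus Query Count in Synthesis with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DIGITS algorithm solves a probabilistic synthesis problem to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-(d+1)})$ synthesizer calls, where $d$ is the VC dimension of the set of programs. Each call mentions $\tilde O(1/\varepsilon)$ inputs. We ask how many calls can be saved by larger or more expressive queries. Our algorithms access the set of programs only through a synthesizer, which may optimize any function of the outputs on $\varepsilon^{-\theta}$ inputs, for a fixed $1<\theta<2$. We assume that the postcondition has a fixed number of probability terms and that some program satisfies it with margin $\varepsilon$. (*i*) For sets of programs with growth function $O(u^d)$, $d\ge2$, we prove that $\tilde\Omega(\varepsilon^{-(2-\theta)d})$ calls are needed in the worst case. For VC dimension $d$, the same holds with the exponent lowered by $2(\theta-1)$. (*ii*) We give a variant of DIGITS that makes $\tilde O(\varepsilon^{-(2-\theta)d})$ calls in both cases. In this model, only queries of nearly quadratic size can make the exponent independent of $d$.

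## 1 Introduction

Many requirements on programs are probabilistic: a controller should rarely fail, or a classifier should accept two populations at similar rates. *Distribution-guided inductive synthesis* (DIGITS) [2] meets such requirements by sampling inputs, synthesizing one program per labeling of the sample, and verifying the results. Drews, Albarghouthi, and D'Antoni [6] proved that on $m$ samples it makes $O(m^{d+1})$ synthesis queries, where $d$ is the VC dimension. Accuracy $\varepsilon$ is reached at $m=\tilde O(1/\varepsilon)$.

Both the number of queries and their size matter, since every input in a query adds a copy of the program to the solver's formula. DIGITS makes many small queries. At the other extreme, one can encode the empirical postcondition on $\tilde O(1/\varepsilon^2)$ samples and make a single large query. The property-directed pruning of [6] suggests that one might have the best of both. A solver could be told about the postcondition through cardinality constraints or an objective, and successive queries could use fresh, carefully chosen inputs.

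We show how far this idea can go for *black-box* algorithms, which learn about the set of programs only from the synthesizer. We fix $d\ge2$ and the number of probability terms in the postcondition. We also assume that some program satisfies the postcondition with margin $\varepsilon$.

- **A lower bound (Section 3).** For fixed $1<\theta<2$, queries on $\varepsilon^{-\theta}$ inputs must number $\tilde\Omega(\varepsilon^{-(2-\theta)d})$ on some sets of programs with growth function $O(u^d)$. This holds whatever the queries ask and however their inputs are chosen. For VC dimension $d$, the exponent of our bound is smaller by $2(\theta-1)$. At the query size of DIGITS, the bound for VC dimension $d$ is $\tilde\Omega(\varepsilon^{-d})$, so no richer query language saves more than a factor $\tilde O(1/\varepsilon)$ over the bound of [6].
- **An algorithm (Section 4).** *Calibrated DIGITS* makes $\tilde O(\varepsilon^{-(2-\theta)d})$ queries of size $\varepsilon^{-\theta}$. This settles the trade-off for growth functions up to logarithmic factors. For VC dimension it settles the exponent up to an additive term below 2.
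- **The role of the margin (Section 4.3).** Under the weaker robustness assumption of [6], even queries of arbitrary fixed polynomial size must number $\Omega(\varepsilon^{-d})$, again for growth function $O(u^d)$.

The main difficulty in the lower bound is that the queries together may cover every input many times. We handle this with the polynomial method.

## 2 An Overview of the Query Model

We recall the synthesis problem and then define the algorithms to which our bounds apply. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\varepsilon)$. We make the usual measurability assumptions.

### 2.1 Probabilistic Synthesis Problem

**Program Model.** Let $\mathcal P$ be a set of programs $P:\mathcal X\to\{0,1\}$, and let $\mathbb D$ be a distribution on $\mathcal X$. The restrictions of the programs to a finite set of inputs are its *realizable dichotomies*. The *growth function* $\hat\Pi(u)$ is the largest number of realizable dichotomies of $u$ inputs. By the Sauer–Shelah lemma, VC dimension $d$ implies $\hat\Pi(u)\le\sum_{i\le d}\binom ui\le2u^d$ for all $u\ge1$. The query bound of [6] uses only that $\hat\Pi(u)=O(u^d)$.

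**Specifications.** The postcondition *post* is a predicate of $\ell$ terms $\Pr[B_1],\dots,\Pr[B_\ell]$. Each $B_i$ is a condition on the input $x\sim\mathbb D$ and the output $P(x)$. A program that satisfies *post* is *correct*. We are also given a functional specification $\hat P\in\mathcal P$. Writing $B_0$ for the condition $P(x)\ne\hat P(x)$, the error of $P$ is $\mathrm{Er}(P)=\Pr[B_0]$. Set
$$v(P)=(\Pr[B_0],\dots,\Pr[B_\ell]),$$
and regard *post* as a predicate on $\mathbb R^{\ell+1}$ that ignores coordinate 0.

**Definition 1 (Margin).** A vector has *margin* $\alpha$ if every vector within distance $\alpha$ of it in the maximum norm satisfies *post*. A program $P$ has margin $\alpha$ if $v(P)$ does.

In [6], $P$ is called *$\alpha$-robust* if every $P'\in\mathcal P$ with $\Pr[P\ne P']<\alpha$ is correct. A program with margin $\alpha$ is $\alpha$-robust.

*Example 1.* Take the intervals $[0,c]$, uniform inputs in $[0,1]$, and the postcondition $\Pr[P(x)=1]\ge1/2$, as in [6]. Both notions then say that $c\ge1/2+\alpha$.

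**Definition 2 (Synthesis Problem).** We are given $\varepsilon>0$ and the promise that some program in $\mathcal P$ has margin $\varepsilon$. We must find a correct $P\in\mathcal P$ such that $\mathrm{Er}(P)\le\mathrm{Er}(P')+\varepsilon$ for all $P'\in\mathcal P$ with margin $\varepsilon$.

The problem of [6], with $\alpha=\varepsilon$, has "$\varepsilon$-robust" in place of "margin $\varepsilon$". It is at least as hard, so our lower bounds apply to it too.

### 2.2 Synthesis Queries of Bounded Size

**Definition 3 (Query).** A *query of size $m$* consists of at most $m$ inputs and an arbitrary cost function from their labelings to $\mathbb R\cup\{\infty\}$. The synthesizer returns a program in $\mathcal P$ whose labeling has least cost, or $\bot$ if every program has infinite cost.

A DIGITS query gives cost 0 to one labeling and $\infty$ to the others. The definition also covers blocking clauses, cardinality constraints, weighted objectives, and any combination of these.

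A *black-box algorithm* knows $\mathbb D$, *post*, $\hat P$, $\varepsilon$, and a bound on the growth function or VC dimension. It may be adaptive and randomized, and its computation is unlimited. It receives each returned program as a function that it can evaluate everywhere, so exact verification is free. It has no other access to $\mathcal P$.

The algorithm must succeed with probability at least $2/3$ on every admissible instance, however the synthesizer breaks ties. We count its queries in the worst case. Our bounds do not concern solver running time or algorithms that inspect the text of a sketch.

## 3 The Cost of Small Queries

We hide one correct program among many that narrowly violate the postcondition. We then show that small queries cannot reach the correct program without also returning a constant fraction of the others.

### 3.1 The Hard Instances

Fix positive integers $k,R,M$ and $d\ge2$. Let $\mathbb D$ be uniform on the grid $\mathcal X=[k]\times[R]$. A *track* is a function $h:[k]\to[R]$, which we identify with its graph. For a track $h$ and a *pattern* $z\in\{0,1\}^k$, define
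$$P_{h,z}(a,y)=1\iff y=h(a)\text{ and }z_a=1 .$$
This program accepts with probability $|z|/(kR)$, where $|z|$ is the number of ones in $z$. The functional specification $\hat P=P_0$ is constantly 0, and the postcondition is
$$\Pr[P(x)=1]>\frac1{2R}.$$

The *light* and *heavy* patterns are
$$\mathsf{Lo}=\{z:|z|\le k/2\},\qquad \mathsf{Hi}=\{z:|z|\ge k/2+\sqrt k/2\}.$$
A light pattern gives an incorrect program. A heavy pattern exceeds the threshold by at least $1/(2R\sqrt k)$, so it gives margin $\varepsilon$ whenever
$$4R^2k<\varepsilon^{-2}.\tag{1}$$
Let $\mu$ be the uniform measure on $\{0,1\}^k$. By the central limit theorem, $\mu(\mathsf{Hi})\to0.158\ldots$. We always take $k$ large enough that $\mu(\mathsf{Hi})\ge1/7$.

Draw the following independently and uniformly: tracks $h_1,\dots,h_M$, an index $I\in[M]$, a light pattern $z_i$ for each $i\ne I$, and a heavy pattern $z_I$. Put $P_i=P_{h_i,z_i}$. The *full instance* is $\{P_0,\dots,P_M\}$.

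To control the VC dimension we delete some programs. A *clash* consists of distinct indices $i_0,\dots,i_{d+1}\in[M]$ and a set $\{x_1,\dots,x_{d+1}\}$ of $d+1$ points of $h_{i_0}$, such that each $h_{i_j}$ with $j\ge1$ contains all of these points except possibly $x_j$. The *pruned instance* omits every $P_i$ whose index occurs in a clash.

In both instances, the synthesizer breaks ties by least index. Both are finite tables, so they can be written as loop-free sketches. The next lemma is proved by counting in Appendix A.1.

**Lemma 1.**

(a) Suppose $M\le R^d$, $A\ge8$, and $(kR)^2\le R^A$. With probability at least $1-2/(kR)$, the full instance has $\hat\Pi(u)\le(A+2)u^d$ for all $u\ge1$.

(b) The pruned instance has VC dimension at most $d$. If $M=1$ or $M\le R^d/(4k)$, it contains $P_I$ with probability at least $63/64$.

### 3.2 Unions of Local Tests

A query sees about $m/R$ points of a random track, so it tests only a few coordinates of the pattern. One such test can hardly tell light patterns from heavy ones. This is not enough for a lower bound, because many tests might overlap on the light patterns while being nearly disjoint on the heavy ones. Their union would then catch the correct program and few others.

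We rule this out using the following inequality of Nie and Wang, stated here for the field $\mathbb F_2$.

**Lemma 2 ([13, Theorem 4.1]).** For every $F\subseteq\{0,1\}^k$ and every $D$, the restrictions to $F$ of the $\mathbb F_2$-polynomials of degree at most $D$ form a space of dimension at least $|F|\cdot\mu(|z|\le D)$.

A test on $s$ coordinates may have degree $s$. The idea of the next proof is that, on a subspace of small codimension, multiplying by the test raises degrees by only about $\sqrt s$.

**Lemma 3.** Let $F=F_1\cup\dots\cup F_q\subseteq\{0,1\}^k$. Suppose that membership in $F_j$ depends only on the coordinates in a set $S_j$ with $|S_j|\le s$. Then for all $w$ and all $t>0$,
$$\mu(F)\cdot\mu(|z|\le w-2t)\ \le\ \mu\big(F\cap\{|z|\le w\}\big)+2q\,e^{-2t^2/s}.$$

*Proof.* Identify each function $\{0,1\}^k\to\mathbb F_2$ with its unique multilinear polynomial, and write $z^U=\prod_{a\in U}z_a$. Let $f_j$ be the indicator of $F_j$. It involves only variables in $S_j$.

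Let $V$ be the space of polynomials of degree at most $w-2t$. Let $W$ consist of the $g\in V$ that satisfy the following linear conditions:

1. $g(z)=0$ for all $z\in F$ with $|z|\le w$.
2. For every $j$, the polynomial $g$ has no monomial $z^U$ with $|U\cap S_j|<|S_j|/2-t$.
3. For every $j$, the polynomial $f_jg$ has no monomial $z^U$ with $|U\cap S_j|>|S_j|/2+t$.

By Hoeffding's inequality, items 2 and 3 together impose at most $2e^{-2t^2/s}2^k$ equations for each $j$. Therefore
$$\dim V-\dim W\le\big|F\cap\{|z|\le w\}\big|+2q\,e^{-2t^2/s}\,2^k.\tag{2}$$

We claim that every $g\in W$ vanishes on all of $F$. Fix $j$, and let $z^{U'}$ be a monomial of $f_jg$. Since $f_j$ involves only variables in $S_j$, some monomial $z^U$ of $g$ has $U\setminus S_j=U'\setminus S_j$. Items 2 and 3 give
$$|U'|=|U|-|U\cap S_j|+|U'\cap S_j|\le(w-2t)+2t=w.$$
So $f_jg$ has degree at most $w$. By item 1, it vanishes at every $z$ with $|z|\le w$. If it were nonzero, it would take the value 1 at the indicator vector of an inclusion-minimal monomial, and that vector has weight at most $w$. Hence $f_jg=0$, which means that $g$ vanishes on $F_j$. This proves the claim.

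The restriction map from $V$ to functions on $F$ therefore has rank at most $\dim V-\dim W$. By Lemma 2, its rank is at least $|F|\,\mu(|z|\le w-2t)$. Combine this with (2) and divide by $2^k$. ∎

### 3.3 Lower Bound on the Number of Synthesis Queries

We now apply Lemma 3 to the queries of an adaptive algorithm.

**Lemma 4.** Suppose $s\ge\max\{6m/R,\log_2M\}$ and $k\ge8s\ln M$. Consider a black-box algorithm that always makes at most $q$ queries, each of size $m$. On the random full instance, and also on the random pruned instance, it outputs a correct member of $\mathcal P$ with probability at most
$$148\,q/M+7\cdot2^{-k}.$$

We use the following form of the Chernoff bound. If $X$ is a sum of independent indicators and $x>0$, then
$$\Pr[X\ge x]\le(e\,\mathbb E[X]/x)^x.\tag{3}$$

*Proof of Lemma 4.* By averaging, we may fix the algorithm's coins. Let $\mathcal H$ denote $I$ together with all pairs $(h_i,z_i)$ for $i\ne I$.

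**The reference run.** Build the *reference instance* from the indices other than $I$. In the pruned case, use only the clashes that avoid $I$. The *reference run* is the execution on this instance. It is determined by $\mathcal H$.

In the pruned case, let $G$ be the event that $I$ occurs in no clash. In the full case, let $G$ be the sure event. Outside $G$ there is no correct program. On $G$, the actual instance is the reference instance with $P_I$ added.

For the $j$th query of the reference run, let $F_j$ be the set of patterns $z$ such that the synthesizer would choose index $I$ if $P_{h_I,z}$ were added with that index. Given $\mathcal H$ and $h_I$, membership in $F_j$ depends only on the coordinates in
$$S_j=\{a:(a,h_I(a))\text{ is an input of query }j\}.$$
Put $F=\bigcup_jF_j$. Both $F$ and $G$ are determined by $\mathcal H$ and $h_I$. On $G$, the actual run agrees with the reference run until index $I$ is first chosen. Hence, on $G$,
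$$\text{index }I\text{ is chosen at some point}\iff z_I\in F.\tag{4}$$

**Light patterns rarely lie in $F$.** Consider the modified experiment in which $z_I$ is uniform on $\mathsf{Lo}$. The distribution of $(F,G)$ is unchanged, and (4) still holds. Now the $M$ pairs $(h_i,z_i)$ are jointly independent of $I$. The set of chosen indices, which has size at most $q$, is therefore independent of $I$. It follows that
$$\mathbb E\big[\mathbf 1_G\,\mu(F\mid\mathsf{Lo})\big]\le q/M.\tag{5}$$

**Heavy patterns rarely lie in $F$.** Given $\mathcal H$, the track $h_I$ is uniform. So $|S_j|$ is a sum of independent indicators with mean at most $m/R$. By (3),
$$\Pr[|S_j|\ge s]\le(e/6)^s\le2^{-s}\le1/M.$$
Thus, except with probability $q/M$, every $S_j$ has size at most $s$.

In that case, apply Lemma 3 with $w=k/2$ and $t=\sqrt k/4$. By symmetry, $\mu(|z|\le w-2t)=\mu(\mathsf{Hi})\ge1/7$. Also $e^{-2t^2/s}=e^{-k/(8s)}\le1/M$. Therefore
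$$\mu(F\mid\mathsf{Hi})\le7\mu(F)\le49\big(\mu(F\mid\mathsf{Lo})+2q/M\big).$$
By (4) and (5), in the original experiment index $I$ is chosen with probability at most
$$q/M+49(q/M+2q/M)=148\,q/M.$$

**Guessing.** If $G$ holds and $I$ is never chosen, the output is that of the reference run. Given $\mathcal H$ and $h_I$, this output equals $P_{h_I,z}$ for at most one $z$. The probability that $z_I$ is that pattern is at most $1/|\mathsf{Hi}|\le7\cdot2^{-k}$. Since $P_I$ is the only correct program, the lemma follows. ∎

Lemma 4 needs $k$ to be about $m/R$, up to a logarithm. Condition (1) then allows $R$ to be about $1/(m\varepsilon^2)$, and Lemma 1(a) allows $R^d$ programs. Appendix A.2 gives the exact parameters, which yield our main result.

**Theorem 1.** Fix an integer $d\ge2$ and $0<\eta<1$. Let $\varepsilon$ be sufficiently small, let $\lambda=\ln(1/\varepsilon)$, and let $1/\varepsilon\le m\le\varepsilon^{-2+\eta}$. In the worst case, every black-box algorithm for the synthesis problem with queries of size $m$ makes

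(a) $\Omega\big((m\varepsilon^2\lambda)^{-d}\big)$ queries on sets of programs with $\hat\Pi(u)\le(10/\eta)\,u^d$ for all $u\ge1$;

(b) $\Omega\big((m\varepsilon^2\lambda)^{-d}\,(m\varepsilon\lambda)^{-2}\big)$ queries on sets of programs with VC dimension at most $d$.

The implied constants depend only on $d$. The bounds hold even for a uniform input distribution and a postcondition of the form $\Pr[P(x)=1]>c$, and even if any correct program is accepted as the answer.

*Example 2.* DIGITS and its pruned variant $\tau$-DIGITS use queries of size $m=O(\lambda/\varepsilon)$. At this size, part (b) gives $\tilde\Omega(\varepsilon^{-d})$ queries for VC dimension $d$. Adding objectives, cardinality constraints, restarts, or adaptively chosen inputs cannot overcome this bound.

## 4 Calibrated DIGITS

We now show that larger queries do reduce the count, at the rate that Theorem 1(a) permits. The algorithm enumerates dichotomies on only a short prefix of the sample. It uses the rest of the sample to search within each dichotomy.

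### 4.1 Algorithm Description

Let $\hat v(P)$ be the empirical version of $v(P)$ on the sample. When $m\ll1/\varepsilon^2$, it is too noisy to use directly. For two similar programs, however, the difference of their empirical vectors is much more accurate. We can therefore calibrate the estimate against a nearby program whose true vector is known. This is the classical method of control variates.

The algorithm has a depth parameter $u\le m$.

1. **Sample.** Draw $x_1,\dots,x_m$ independently from $\mathbb D$.
2. **Enumerate.** Repeatedly ask for a program whose labeling of $x_1,\dots,x_u$ has not yet been seen, until the answer is $\bot$. This gives one program $P_f$ for each realizable dichotomy $f$. Compute each $v(P_f)$.
3. **Calibrate.** For each such $f$ and each program $P$ that extends $f$, define
$$\tilde v(P)=v(P_f)+\hat v(P)-\hat v(P_f).$$
Make one query per $f$, on the whole sample. The cost of $P$ is $\tilde v_0(P)$ if $P$ extends $f$ and $\tilde v(P)$ has margin $\varepsilon/2$. Otherwise its cost is $\infty$.
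4. **Select.** Among the programs returned in step 3, output one of least true error.

The cost in step 3 depends only on the outputs of $P$ on the sample, so this is a query of size $m$. The algorithm makes at most $2\hat\Pi(u)+1$ queries in total.

### 4.2 Analyzing the Calibration Error

We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. Consider a family of events with growth function $\Gamma$. With probability at least $1-\delta'$ over $N$ independent samples, the probability $p$ and the empirical frequency $p_N$ of every event in the family satisfy
$$|p-p_N|\le\sqrt{\frac{4\ln(8\Gamma(2N)/\delta')}{N}\,\max\{p,p_N\}}.\tag{6}$$

Assume that $\hat\Pi(j)\le Aj^d$ for all $j\ge1$. For $0<\delta<1$, set
$$L=4\ln\big(16(\ell+1)A^2(2m)^{2d}/\delta\big).$$

**Lemma 5.** With probability at least $1-\delta$, every $P\in\mathcal P$ satisfies $\|\tilde v(P)-v(P)\|_\infty\le4L/\sqrt{mu}$.

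*Proof.* For $0\le i\le\ell$ and $P,P'\in\mathcal P$, let $E_{i,P,P'}$ be the set of inputs on which $B_i$ holds for $P$ and fails for $P'$. This family has growth function at most $(\ell+1)\hat\Pi^2$. Apply (6) with $\delta'=\delta/2$, once for $N=u$ and once for $N=m$. With probability at least $1-\delta$, all these events satisfy
$$|p-p_N|\le\sqrt{(L/N)\max\{p,p_N\}}\qquad\text{for }N\in\{u,m\}.$$

Suppose that $P$ and $P'$ agree on $x_1,\dots,x_u$. Then $E_{i,P,P'}$ has $p_u=0$, so $p\le L/u$. Since $u\le m$, we get $p_m\le L/u+\sqrt{(L/u)\,p_m}$, which forces $p_m\le4L/u$. Hence $|p-p_m|\le2L/\sqrt{mu}$.

Now let $f$ be the dichotomy of $P$. We have
$$v_i(P)-v_i(P_f)=\Pr[E_{i,P,P_f}]-\Pr[E_{i,P_f,P}],$$
and the same identity holds for empirical frequencies. So $|\tilde v_i(P)-v_i(P)|$ is at most the sum of two deviations of the kind just bounded. ∎

**Theorem 2.** Suppose $\hat\Pi(j)\le Aj^d$ for all $j\ge1$, and $m\ge8L/\varepsilon$. With depth $u=\lceil64L^2/(m\varepsilon^2)\rceil$, Calibrated DIGITS solves the problem of Definition 2 with probability at least $1-\delta$. It makes at most $2Au^d+1$ queries of size $m$.

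*Proof.* The assumption on $m$ gives $u\le m$. On the event of Lemma 5, every program has $\|\tilde v(P)-v(P)\|_\infty\le\varepsilon/2$. Every program returned in step 3 is then correct, because its vector $\tilde v$ has margin $\varepsilon/2$.

Let $P'$ be any program with margin $\varepsilon$. Then $\tilde v(P')$ has margin $\varepsilon/2$. So the query for the dichotomy of $P'$ returns a program $P$ with $\tilde v_0(P)\le\tilde v_0(P')$. Therefore
$$\mathrm{Er}(P)\le\tilde v_0(P')+\varepsilon/2\le\mathrm{Er}(P')+\varepsilon.$$
The output of step 4 has error at most $\mathrm{Er}(P)$. ∎

### 4.3 The Resulting Trade-off

For fixed $d,\ell,A,\delta$ and $m\le\varepsilon^{-2}$, we have $L=O(\log(1/\varepsilon))$. Theorem 2, together with Theorem 1 for $\eta=2-\theta$, gives the following.

**Corollary 1.** Fix $d\ge2$, $\ell\ge1$, $1<\theta<2$, and $A\ge10/(2-\theta)$. Consider black-box algorithms for the problem of Definition 2 with queries of size $\lfloor\varepsilon^{-\theta}\rfloor$. For sets of programs with $\hat\Pi(u)\le Au^d$, the optimal number of queries is
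$$\tilde\Theta\big(\varepsilon^{-(2-\theta)d}\big).$$
For VC dimension at most $d$, it lies between $\tilde\Omega\big(\varepsilon^{-(2-\theta)d+2(\theta-1)}\big)$ and $\tilde O\big(\varepsilon^{-(2-\theta)d}\big)$.

*Example 3.* With queries of size $\varepsilon^{-3/2}$, the optimal exponent for growth function $O(u^d)$ is $d/2$. For VC dimension $d$ it lies between $d/2-1$ and $d/2$. We do not determine the exact exponent for VC dimension when $1<\theta<2$.

The margin assumption in Theorem 2 cannot be replaced by robustness. A correct program that is isolated in $\mathcal P$ is robust however narrowly it satisfies *post*. Appendix A.3 uses this fact to prove the following.

**Theorem 3.** Fix an integer $d\ge2$ and any $\theta\ge1$. Suppose we are promised only that $\mathcal P$ contains an $\varepsilon$-robust program and that $\hat\Pi(u)\le(2\theta+8)u^d$ for all $u\ge1$. As $\varepsilon\to0$, every black-box algorithm with queries of size $\lfloor\varepsilon^{-\theta}\rfloor$ needs $\Omega(\varepsilon^{-d})$ queries in the worst case to find a correct program.

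## 5 Related Work

**Synthesis and Probability.** DIGITS was introduced in [2]. The closest work to ours is [6], which proves the $O(m^{d+1})$ bound and proposes $\tau$-DIGITS. It gives no lower bound for other algorithms. Our upper bound uses more expressive queries than theirs and a stronger assumption on the solution, while our lower bounds cover their setting. Jha and Seshia [10] develop a general theory of oracle-guided synthesis and relate the number of examples it needs to teaching dimension.

**Learning with Oracles.** Hopkins et al. [8] reduce agnostic to realizable learning by enumerating the labelings of one sample and validating the results on another. Calibrated DIGITS has the same two-stage shape, but it searches within each dichotomy, which permits a much coarser first stage. Agarwal et al. [1] impose fairness constraints with few optimization calls. Each of their calls uses the whole training set, and their output is a randomized mixture of classifiers.

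Daskalakis and Golowich [5] study learning with an oracle that only reports realizability. Attias et al. [3] enumerate dichotomies with $O(m^{d+1})$ such calls. They and Wu [16] prove oracle lower bounds for online prediction. Montasser [12] proves one for adversarially robust learning. These bounds do not trade the size of a call against the number of calls.

Theorem 1 gives such a trade-off for learning as well. If every input of our hard instance is labeled 1, then $P_I$ is the only hypothesis with excess error at most $\varepsilon$. Both bounds therefore apply to proper agnostic learners that access the class only through empirical risk minimization on $m$ examples at a time, even with unlimited data.

**The Polynomial Method.** Lemma 3 is a dimension argument in the tradition of Razborov [14] and Smolensky [15]. Its structure, in which a polynomial vanishing on a small set must vanish on a larger one, follows Dvir's proof of the finite field Kakeya conjecture [7] and the closure bound of Nie and Wang [13]. The additional step here is the restriction to the subspace $W$, which replaces the degree $s$ of a local test by about $\sqrt{s\log q}$. Hrubeš and Rao [9] and Lecomte et al. [11] study exact computation by arbitrary combinations of local functions. We need an average-case statement about their unions.

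## A Remaining Proofs

### A.1 Complexity of the Hard Instances

*Proof of Lemma 1(a).* Let $n=kR$. If $u>R$, then $\hat\Pi(u)\le R^d+1\le u^d$. So fix a set $T$ of $u\le R$ inputs.

At most $\sum_{i\le d}\binom ui\le2u^d$ dichotomies of $T$ have at most $d$ ones. Every other realizable dichotomy comes from a track that meets $T$ in at least $d+1$ points. Let $X$ count these tracks. Each track is counted independently, with probability at most $(u/R)^{d+1}$. Hence $\mathbb E[X]\le u^{d+1}/R$. Using (3), $A>e^2$, and $d\ge2$, we get
$$\Pr[X\ge Au^d]\le\Big(\frac{eu}{AR}\Big)^{Au^d}\le\Big(\frac{u}{eR}\Big)^{Au^2}\le R^{-Au}\le n^{-2u}.$$
The third inequality holds because $(u/(eR))^u$ decreases on $[1,R]$ and so is at most $1/R$.

There are at most $n^u$ sets $T$ of size $u$. The total failure probability is therefore at most $\sum_{u\ge1}n^{-u}\le2/n$. ∎

*Proof of Lemma 1(b).* Suppose the pruned instance shatters $d+1$ points. Choose a program that accepts all of them and, for each point, a program that rejects only that point. These $d+2$ programs are distinct, and none is $P_0$. Their indices form a clash, so they would have been deleted. Thus the VC dimension is at most $d$.

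If $M=1$, there are no clashes. Otherwise, count clashes by choosing $i_0$, a set of $d+1$ points of its track, and one further index for each point. Each further track contains its $d$ prescribed points independently with probability $R^{-d}$. So the expected number of clashes is at most $M\binom k{d+1}(M/R^d)^{d+1}$.

A clash involves $d+2$ indices, and $I$ is uniform and independent of the tracks. Hence $I$ occurs in a clash with probability at most
$$\frac{d+2}{(d+1)!}\Big(\frac{kM}{R^d}\Big)^{d+1}\le4^{-(d+1)}\le\frac1{64}.\qquad∎$$

### A.2 Main Theorem

*Proof of Theorem 1.* Set
$$\Lambda=\lceil d\log_2(1/\varepsilon)\rceil,\qquad R=\Big\lfloor\frac1{256\Lambda m\varepsilon^2}\Big\rfloor,\qquad s=\Big\lceil\frac{6m}R\Big\rceil,\qquad k=8s\Lambda.$$
For small $\varepsilon$, we have $\varepsilon^{-\eta/2}\le R\le1/\varepsilon$. Moreover, $m/R\ge256\Lambda(m\varepsilon)^2\ge\Lambda$. It follows that $\Lambda\le s\le7m/R$ and $k\le56\Lambda m/R$.

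Condition (1) holds, because $4R^2k\le224\Lambda mR<\varepsilon^{-2}$. Every $M\le R^d$ has $\log_2M\le\Lambda$, so the hypotheses of Lemma 4 hold too. Also $k\to\infty$ as $\varepsilon\to0$.

For part (a), use the full instance with $M=R^d$. For small $\varepsilon$,
$$kR\le56\Lambda m\le\varepsilon^{-2}\le R^{4/\eta}.$$
So Lemma 1(a) applies with $A=8/\eta$, and $A+2\le10/\eta$.

For part (b), use the pruned instance with $M=\max\{1,\lfloor R^d/(4k)\rfloor\}\ge R^d/(8k)$, and apply Lemma 1(b).

In both cases, with probability at least $0.9$ the instance obeys the required complexity bound and contains a program with margin $\varepsilon$. Suppose an algorithm solves all such instances with at most $q$ queries of size $m$. On any other instance, stop it before it exceeds these limits. It then outputs a correct program of the random instance with probability at least $0.9\cdot2/3=0.6$. For large $k$, Lemma 4 gives $148\,q/M\ge1/2$, so $q\ge M/296$.

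Finally, $R=\Theta\big(1/(m\varepsilon^2\lambda)\big)$ and $k=O\big((m\varepsilon\lambda)^2\big)$, with constants depending only on $d$. Substituting these into the two values of $M$ proves both parts. ∎

### A.3 Robustness without Margin

*Proof of Theorem 3.* Keep $\Lambda$ as above, and let $m=\lfloor\varepsilon^{-\theta}\rfloor$. Use the full instance with
$$R=\lfloor1/(4\varepsilon)\rfloor,\qquad M=R^d,\qquad s=\Lambda+\lceil6m/R\rceil,\qquad k=8s\Lambda.$$
The hypotheses of Lemma 4 hold. For small $\varepsilon$ we have $kR\le R^{\theta+1}$, so Lemma 1(a) applies with $A=2\theta+6$.

By (3), for small $\varepsilon$, any one other track shares at least $k/4$ points with $h_I$ with probability at most
$$(4e/R)^{k/4}\le2^{-2\Lambda}\le M^{-2}.$$
So with probability at least $1-1/M$, no other track does. Since $P_I$ accepts more than $k/2$ points, it then differs from every other program on more than $k/4$ points. These points have mass greater than $1/(4R)\ge\varepsilon$. Hence the $\varepsilon$-ball around $P_I$ contains only $P_I$, which is correct, so $P_I$ is $\varepsilon$-robust.

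The instance therefore satisfies the promise with probability at least $0.9$. As in Appendix A.2, Lemma 4 gives $q\ge M/296=\Omega(\varepsilon^{-d})$. ∎
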